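# Deletion-Robust Submodular Maximization with Knapsack Constraints: Near-Optimal Ratios from Linear-Size Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study submodular maximization under $d$ knapsack constraints when the data arrive in a stream and up to $r$ elements are deleted afterwards. Let $k$ be the largest cardinality of a feasible set and $B$ the budget. Cui, Han, and Huang (2024) obtain ratios $1/(2.63d+6.82)-\epsilon$ for non-monotone and $1/(2d+2)-\epsilon$ for monotone functions. They store $O_\epsilon((k+r)\log dB)$ elements and assume an oblivious adversary. For every fixed $d$, we obtain $1/(d+6.5)-\epsilon$ and $1/(d+4)-\epsilon$ with a deterministic summary of the optimal size $O_{d,\epsilon}(k+r)$, even if the adversary sees the summary. The denominators are optimal up to additive constants: for $d\ge2$, no single-pass algorithm whose memory is independent of $B$ can beat $1/d$. We also show that, for each integer $0\le s\le\sqrt d$, the best ratio attainable with $O_d((k+r)\log^s 2B)$ stored elements is $\Theta((s+1)/d)$.

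## Introduction

Selection tasks such as summarization, recommendation and influence maximization combine diminishing returns with several limited resources. They are instances of submodular maximization with knapsack constraints (the **SK** problem). On large inputs, one wants to solve them in a single pass with little memory.

A stored element may later become unavailable, for example because its owner withdraws it. The deletion-robust version (the **RSK** problem) therefore has two stages. The algorithm first compresses the stream into a summary. An adversary then deletes at most $r$ elements, and the algorithm must build a solution from what is left of the summary. An *oblivious* adversary chooses the deletions without seeing the summary, while an *adaptive* one sees it first.

The best known ratios for RSK with near-linear summaries are those of (Cui, Han, and Huang 2024). Their work leaves three questions open. What is the right coefficient of $d$ in the ratio? Must the summary grow with $B$? Can comparable ratios be achieved against an adaptive adversary?

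### Contribution

We answer these questions with one algorithm, Quota-Streaming, which we instantiate in three ways. Put
$$\alpha_d=\min_{q\in\{1,2,\dots\}}\Big(d+q+\frac dq\Big)\le\min\{2d+1,\ d+2\sqrt d+1\}.$$
The table lists reciprocals of approximation ratios, omitting $\epsilon$.

| | Non-monotone | Monotone | Elements stored | Adversary |
|---|---|---|---|---|
| Cui, Han, and Huang | $2.63d+6.82$ | $2d+2$ | $O_\epsilon((k+r)\log dB)$ | oblivious |
| Corollary 1, Theorem 3 | $\alpha_d+2.5$ | $\alpha_d$ | $O_\epsilon(k+r)$ | adaptive |
| Corollary 1, Theorem 3 | $d+6.5$ | $d+4$ | $O_{d,\epsilon}(k+r)$ | adaptive |
| Theorem 4 | $\frac{5d}{s+1}+22\sqrt d+7.5$ | $\frac{5d}{s+1}+22\sqrt d+5$ | $O_{d,\epsilon}(k+(r+1)\log^s2B)$ | adaptive |

- The first instantiation improves both previous ratios for every $d\ge1$. Its summary size depends on neither $B$ nor $d$.
- The second is optimal up to an additive constant in the denominator. For $d\ge2$, memory bounded by any function of $k,r,d$ cannot give a ratio above $1/d$, even for a linear objective and an oblivious adversary (Corollary 2).
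- The third is optimal up to an absolute constant factor for every $s\le\sqrt d$ (Corollary 2). In particular, polylogarithmic overhead in $B$ gives ratio $\Omega(1/\sqrt d)$. Theorem 5 shows that $r$ and a power of $\log B$ must multiply in the summary size.

All algorithms run in polynomial time for fixed $d$ and $\epsilon$. The constants hidden in $O_{d,\epsilon}$ are very large, and we report no experiments. We do not determine the exact optimal ratio. For $d=1$ and monotone functions, for example, we obtain $1/3$, while the known barrier is $1/2$ (Feldman et al. 2023).

## Related Work

### Algorithms for Submodular Maximization With Knapsack Constraints

For fixed $d$, the continuous $0.401$-approximation of (Buchbinder and Feldman 2024) and the rounding of (Kulik, Shachnai, and Tamir 2013) give a randomized polynomial-time $0.4$-approximation for offline non-monotone SK. We use this as a subroutine. With the $0.385$-approximation used by (Cui, Han, and Huang 2024), our non-monotone denominators grow by less than $0.1$.

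In one pass and without deletions, (Yu, Xu, and Cui 2018) achieve $1/(2d+1)-\epsilon$ for monotone functions. For non-monotone functions, (Cui et al. 2022) achieve about $1/(2.1d+3.6)$, and (Sun, Zhang, and Zhang 2023) achieve $1/(4d+4)-\epsilon$ deterministically. Even at $r=0$, our ratios improve on these for $d\ge3$ in the monotone case and for $d\ge2$ in the non-monotone case.

For $d=1$ without deletions, (Hajiaghayi, Mittal, and Monemizadeh 2026) obtain better ratios than ours: $1/2-\epsilon$ for monotone and $0.4289-\epsilon$ for non-monotone functions. They also show that the precision of the costs affects the attainable ratio. Elements that almost fill one coordinate, which drive our lower bounds, appear in the online lower bounds of (Chan et al. 2017; Naori and Raz 2019).

### Algorithms for Deletion-Robust Submodular Maximization

Running $r+1$ copies of a streaming algorithm gives robustness at the cost of a factor $r+1$ in memory (Mirzasoleiman, Karbasi, and Krause 2017). Summaries of size $\tilde O(k+r)$ are known for cardinality constraints (Mitrović et al. 2017; Kazemi, Zadimoghaddam, and Karbasi 2018) and for matroids (Dütting et al. 2022; Zhang, Tatti, and Gionis 2022).

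For knapsacks, (Avdiukhin et al. 2019) treat monotone functions and an adaptive adversary with $\tilde O(B+r)$ elements. They state a ratio of $\Omega(1/d)$, which (Cui, Han, and Huang 2024) evaluate as $\Omega(1/d^2)$. They also observe that $\Omega(k+r)$ elements are needed for a constant ratio, already with unit costs.

## Problem Statement

**Definition 1.** A function $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is *submodular* if $f(e\mid S)\ge f(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$, where $f(e\mid S)=f(S\cup\{e\})-f(S)$.

We have value-oracle access to such an $f$ with $f(\emptyset)=0$. Each element arrives with costs $c_z(e)\in[1,B]$ for $z\in[d]$. Put $x_z(e)=c_z(e)/B$ and $w(e)=\sum_zx_z(e)$, and extend both additively to sets. A set $S$ is *feasible* if $x_z(S)\le1$ for all $z$. The largest cardinality of a feasible subset of $\mathcal N$ is $k$, which the algorithm need not know.

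After the stream, an arbitrary set $R$ with $|R|\le r$ is revealed. The algorithm must return a feasible set of stored elements that avoids $R$. We write $O$ for an optimal feasible subset of $\mathcal N\setminus R$. Throughout, $0<\epsilon\le1/10$ and $\log$ is to base 2.

We use three facts.

- **(F1)** $f(X\cup Y)\le f(X)+f(Y)$, by submodularity and non-negativity.
- **(F2)** If a random set $P$ contains each element with probability at most $p$, then $\mathbb E[f(P\cup D)]\ge(1-p)f(D)$ for every fixed $D$. This is Lemma 2.2 of (Buchbinder et al. 2014), applied to $S\mapsto f(S\cup D)$.
- **(F3)** Every set $X$ satisfies $|X|\le(k+1)(w(X)+1)$. Indeed, any $k+1$ elements are infeasible, so their total $w$ exceeds 1.

## Algorithms

Like (Cui, Han, and Huang 2024), and (Alaluf et al. 2022) before them, we maintain many threshold solutions with little overlap and finish with an offline algorithm. Our design differs in three respects.

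(i) Each element is spread over the solutions until its total gain reaches a quota. This is a deterministic counterpart of sampling with probability inversely proportional to the gain (Zhang, Tatti, and Gionis 2022; Cui, Han, and Huang 2024). It makes every deletion cheap, whoever chooses it.

(ii) We replace the single density threshold by a family of pricing rules. The analysis charges different parts of $O$ to different rules.

(iii) A guess of the optimal value that proves too small is restarted on its own stored elements. This device comes from streaming clustering (McCutchen and Khuller 2008), and it removes the factor $\log dB$.

### Algorithm Design

**Records and rules.** A *record* $P$ is a sequence of distinct elements, each labelled with a *gain* in $(0,1]$. Its total gain is $g(P)$. A *rule* specifies an *active subset* of $P$ and a *price* $\pi_P(e)\in(0,1]$ that depends only on $P$ and the costs of $e$.

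A record starts empty and *open*. An element $e$ may be appended to an open record $P$ with any gain $g\in[\pi_P(e),1]$.

- If $g=1$, the record *closes*, and its *witness* is $\{e\}$.
- If $g<1$, the record closes exactly when the new active subset has total gain at least 1. That subset is then the witness.

We require three properties after every append with $g<1$:

- **(R1)** The active subset is feasible.
- **(R2)** No price has decreased.
- **(R3)** If the record is still open, its total gain is at most 2.

Write $\omega(e)=\pi_\emptyset(e)$ for the initial price. A rule has *volume* at most $V$ if $|X|\le V(\omega(X)+1)$ for every set $X$ whose elements all have $\omega(e)<1$. The *charge* of a set $D$ under a rule is
$$\sup_{P\text{ open}}\Big(g(P)+\sum_{e\in D}\pi_P(e)\Big).$$
A finite family $\mathcal F$ of rules has *charge at most $\alpha$* if every feasible set can be partitioned into parts, each assigned a rule of $\mathcal F$, whose charges sum to at most $\alpha$. Charge will determine the approximation ratio, and volume the summary size.

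**Sieves.** Let $m=\lceil(r+1)/\epsilon^2\rceil$. A *sieve with target $\lambda>0$* keeps $m$ records $P_1,\dots,P_m$ for each rule of $\mathcal F$. When it is offered an element $e$, it does the following for each rule.

1. For each open record, compute $g_j(e)=\min\{1,f(e\mid P_j)/\lambda\}$. Let $J(e)$ be the set of open indices $j$ with $g_j(e)\ge\pi_{P_j}(e)$.
2. Set the quota $Q(e)=\min\{1,\epsilon m\,\omega(e)\}$.
3. If $\sum_{j\in J(e)}g_j(e)\ge Q(e)$, append $e$ with gain $g_j(e)$ to the records $j\in J(e)$ in index order. Stop as soon as the appended gains total at least $Q(e)$.

The sieve *stores* $e$ if some rule appended it, and *discards* it otherwise. The sieve *succeeds* once some rule has at least $\epsilon m$ closed records. It is then offered nothing more.

**Chains.** Let $L=\lceil\log_{1+\epsilon}(1/\epsilon)\rceil$ and $K=(1+\epsilon)^L\ge1/\epsilon$. A *chain* has one current sieve. To *feed* a queue to a chain, remove its elements one at a time and offer them to the current sieve, until the queue is empty. Whenever the sieve succeeds, *restart*: add its stored elements to the queue, and replace it by an empty sieve whose target is $K$ times larger.

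> **Algorithm 1: Quota-Streaming-Summary**
>
> 1. Ignore all elements with $f(\{e\})=0$. Let $W_0$ be the first $r+1$ other elements, or all of them if there are fewer. If $W_0=\emptyset$, the final answer is $\emptyset$.
> 2. Put $\lambda_0=\min_{e\in W_0}f(\{e\})$. Start $L$ chains with targets $\lambda_0(1+\epsilon)^i$, $i\in[L]$.
> 3. Feed each element, beginning with those of $W_0$, to every chain.
> 4. Return $W_0$, the $L$ current sieves, and a saved copy of the successful sieve of largest target, if there is one.

> **Algorithm 2: Quota-Streaming-Mining**
>
> 1. Run an offline $\beta$-approximation for SK on the summary minus $R$.
> 2. Return the best set $X^*$ among its output, the singletons of $W_0\setminus R$, and the sets $A\setminus R$ for witnesses $A$ of the saved sieve.

A successful sieve certifies a good solution after any deletion, while the elements a sieve discards are not worth much compared with its target. Discarding at smaller targets thus causes only a geometrically small loss.

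### Theoretical Analysis

We first analyze sieves and chains for an arbitrary family $\mathcal F$ of charge at most $\alpha$. We then construct two such families.

**Lemma 1.** *Consider a sieve with target $\lambda$.*

*(a) Under each rule, an element has total gain less than $2$ and lies in at most $2\epsilon m$ records.*

*(b) A rule of volume at most $V$ appends at most $3m+V(3/\epsilon+1)$ distinct elements.*

*(c) If the sieve succeeds, then for every $R$ some witness $A$ has $f(A\setminus R)\ge(1-2\epsilon)\lambda$.*

*Proof.* (a) Before the last append of $e$, its total gain is below $Q(e)\le1$, and the last append adds at most 1. By (R2), each append gains at least $\omega(e)$. Hence there are fewer than $\epsilon m+1\le2\epsilon m$ appends.

(b) By (R3), every record has total gain at most 3. So the quotas of the appended elements sum to at most $3m$. At most $3m$ of these elements have quota 1. The others have $\omega(e)<1$ and total $\omega$ at most $3/\epsilon$.

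(c) Take a rule with at least $\epsilon m$ closed records. By (a), the elements of $R$ carry total gain at most $2r\le2\epsilon^2m$ under this rule. So they carry at most $2\epsilon$ in some closed record. Let $A$ be its witness. By submodularity, $f(A\setminus R)$ is at least the sum of the marginal values that its elements had when they were appended. That sum is at least $(1-2\epsilon)\lambda$. ∎

Put $\gamma=(1-2\epsilon)/(1-5\epsilon)$. The next lemma holds whether or not the sieve has succeeded.

**Lemma 2.** *Every feasible set of elements discarded by a sieve with target $\lambda$ has value at most $\gamma\alpha\lambda$.*

*Proof.* By (F1), it suffices to prove $f(D)\le\gamma\alpha_D\lambda$ for a set $D$ of discarded elements with charge $\alpha_D$ under one rule. Let $U$ index the currently open records of that rule. Before the latest element was offered, fewer than $\epsilon m$ records were closed. Lemma 1(a) therefore gives $|U|\ge(1-3\epsilon)m$.

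Fix $e\in D$ and $j\in U$, and consider the time when $e$ was offered. If $j\notin J(e)$, then $g_j(e)$ was below the price. If $j\in J(e)$, then $g_j(e)<Q(e)\le1$, because $e$ was discarded. In both cases $g_j(e)$ was not truncated at 1. By submodularity and (R2), the current record satisfies
$$f(e\mid P_j)/\lambda\le\pi_{P_j}(e)+g_j(e)\,\mathbf 1[j\in J(e)].\tag{1}$$
Summed over $j$, the last term is less than $Q(e)\le\epsilon m\,\omega(e)$.

An open record has $f(P_j)=\lambda g(P_j)$. Also $\omega(D)\le\alpha_D$, because the empty record is open. Using $f(P_j\cup D)\le f(P_j)+\sum_{e\in D}f(e\mid P_j)$, we obtain
$$\sum_{j\in U}f(P_j\cup D)\le(|U|+\epsilon m)\,\alpha_D\lambda.\tag{2}$$
By Lemma 1(a) and (F2), the left side is at least $(|U|-2\epsilon m)f(D)$. Finally, $(|U|+\epsilon m)/(|U|-2\epsilon m)\le\gamma$. ∎

**Lemma 3.** *Let $\hat\lambda$ be the largest target of a successful sieve, or $\lambda_0$ if there is none. If $f(O)>0$, then $f(X^*)\ge(1-2\epsilon)\hat\lambda$. Moreover, in some chain the targets of all past and current sieves sum to at most $\frac{1+\epsilon}{1-\epsilon}\hat\lambda$.*

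*Proof.* If a sieve succeeded, the first claim follows from Lemma 1(c). Otherwise, note that $W_0\subseteq R$ would force $|W_0|\le r$. All elements of positive value would then be deleted, giving $f(O)=0$. So a singleton of value at least $\lambda_0$ survives.

Every number $\lambda_0(1+\epsilon)^i$ with $i\ge1$ lies in the target sequence of some chain, and a chain passes a target only by succeeding there. Hence the chain whose sequence contains $(1+\epsilon)\hat\lambda$ has current target at most $(1+\epsilon)\hat\lambda$. Its earlier targets decrease geometrically with ratio $1/K\le\epsilon$. ∎

We now construct rules. The first is a density threshold in the style of (Yu, Xu, and Cui 2018). We lower the threshold and account directly for the elements that no longer fit.

**The density rule.** Fix an integer $q\ge1$ and put $a=1+1/q$. The price of $e$ is $\min\{1,a\,w(e)\}$ if $x_z(P)+x_z(e)\le1$ for all $z$, and is 1 otherwise. The whole record is active.

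**Lemma 4.** *The density rule satisfies (R1)–(R3) and has volume at most $k+1$. Every feasible set has charge at most $d+q+d/q$ under it.*

*Proof.* Properties (R1)–(R3) are immediate, and the volume bound follows from (F3).

Let $P$ be open, let $D$ be feasible, and write $\ell_z=x_z(P)$. All gains in $P$ are below 1, so $a\sum_z\ell_z\le g(P)<1$. In particular, $1-\ell_z>1/(q+1)$ for every $z$.

Assign each $e\in D$ that does not fit to a coordinate $z$ with $x_z(e)>1-\ell_z$. Since $D$ is feasible, each coordinate receives at most $q$ elements. The price of such an element is
$$1=a(1-\ell_z)+(a\ell_z-1/q)\le a\,w(e)+(a\ell_z-1/q)^+ .$$
Since $a\sum_z\ell_z<1$, we have $\sum_z(a\ell_z-1/q)^+\le1-1/q$. Together with $w(D)\le d$, this gives
$$g(P)+\sum_{e\in D}\pi_P(e)\le1+ad+q(1-1/q)=d+q+d/q.\qquad∎$$

To reach $d+O(1)$, we pay for at most $d$ elements individually. Removing them creates enough room to guess how the other elements share the budgets.

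**The unit rule.** Every price is 1. The only open record is empty, so the charge of $D$ is $|D|$ and the volume is 0.

**The box rule.** A *template* is a list of *boxes* $v_1,\dots,v_T\in(0,1]^d$ whose sum is at most 1 in each coordinate. Each box is marked *single* or *bulk*. Put $\|e\|_i=\max_zx_z(e)/v_{iz}$.

- A single box admits $e$ if $\|e\|_i\le1$, with size $u_i(e)=1$.
- A bulk box admits $e$ if $\|e\|_i\le1/5$, with size $u_i(e)=\|e\|_i$.

Let $G_i$ be the total gain that the record has placed in box $i$. The price is
$$\pi_P(e)=\min\Big\{1,\ \min_{i\text{ admits }e}u_i(e)\,(G_i+\epsilon/T)\Big\}.$$
An element appended with gain below 1 is placed in the first box attaining this minimum. The active subset takes from each box the longest suffix of its elements with total size at most 1. Prices proportional to accumulated gain, and keeping a suffix, follow (Chakrabarti and Kale 2015; Kuhnle 2021).

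A set *fits* a template if its elements can be assigned to boxes that admit them, with total size at most $1+\epsilon$ in each box.

**Lemma 5.** *The box rule satisfies (R1)–(R3). A set that fits the template has charge at most $4(1+\epsilon)$. The volume is at most $(k+1)dT/\epsilon$, and at most $T/\epsilon$ if all boxes are single.*

*Proof.* Elements of total size at most 1 in box $i$ have total cost vector at most $v_i$, which gives (R1). The $G_i$ never decrease, which gives (R2).

We claim that the active suffix of box $i$ has gain at least $G_i/2$. This is clear if the suffix contains the whole box. Otherwise, note that placing an element of size $u$ multiplies $G_i$ by at least $1+u$. In a single box, the last element therefore at least doubled $G_i$. In a bulk box, the suffix has total size above $4/5$, and $1+u\ge(6/5)^{5u}$ for $0\le u\le1/5$. So the suffix multiplied $G_i$ by at least $(6/5)^4>2$. This proves the claim.

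An open record thus has $g(P)=\sum_iG_i<2$, which gives (R3). A set that fits has total price at most $(1+\epsilon)\sum_i(G_i+\epsilon/T)$. Its charge is at most $2+(1+\epsilon)(2+\epsilon)\le4(1+\epsilon)$.

Finally, $u_i(e)\ge w(e)/d$ for every box that admits $e$. So $\omega(e)<1$ implies $\omega(e)\ge\epsilon\,w(e)/(dT)$, and (F3) gives the first volume bound. If all boxes are single, $\omega(e)<1$ implies $\omega(e)=\epsilon/T$, which gives the second. ∎

**Lemma 6.** *There is a finite family of templates, depending only on $d$ and $\epsilon$, such that every feasible set fits one of them after at most $d$ of its elements are removed.*

*Proof.* Define
$$\theta=1/\lceil4d/\epsilon\rceil,\qquad T_0=\theta^{-d},\qquad\kappa=\frac{\epsilon}{40T_0},\qquad\delta_j=\Big(\frac{\kappa}{2d}\Big)^j .$$
Let $X$ be feasible and non-empty, and put $\mu_z=\max_{e\in X}x_z(e)$. Choose one maximizer for each $z$, remove the chosen elements, and call the remainder $D$.

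*Separating big and small elements.* The $d+1$ intervals $[\delta_j/(2d),\delta_j/\kappa)$, $j\in[d+1]$, are disjoint. Choose $\delta=\delta_j$ whose interval contains no $\mu_z$. Call $e\in D$ *big* if $\max_zx_z(e)>\delta$, and *small* otherwise. Since $w(D)\le d$, there are at most $d/\delta$ big elements.

Let $\rho_z$ be 1 minus the load of the big elements in coordinate $z$. We claim that $\rho_z\ge\delta/\kappa$. If $\mu_z\ge\delta/\kappa$, this holds because a maximizer was removed. Otherwise $\mu_z<\delta/(2d)$, so the big elements have load at most $1/2$, and $\rho_z\ge1/2\ge\delta/\kappa$.

*Building the boxes.* Give each big element $e$ a single box equal to its cost vector $(x_z(e))_z$.

For a small element $e$, put $y_z(e)=x_z(e)/\rho_z$ and $t(e)=\max_zy_z(e)\le\kappa$. Over the small elements, $\sum_ey_z(e)\le1$ for each $z$, and so $\sum_et(e)\le d$. Define the *direction* $b(e)\in\{\theta,2\theta,\dots,1\}^d$ by rounding each entry of $y(e)/t(e)$ up.

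For each of the $T_0$ directions $b$, let $M_b=10\kappa+\sum_{e:\,b(e)=b}t(e)$. Create a bulk box with entries $\rho_zb_zM_b/(1+\epsilon)$. An element of direction $b$ has $x_z(e)\le\rho_zb_zt(e)$, so its size in this box is at most $(1+\epsilon)t(e)/M_b\le1/5$. These sizes sum to at most $1+\epsilon$.

In coordinate $z$, the bulk boxes total at most
$$\frac{\rho_z}{1+\epsilon}\,(1+\theta d+10\kappa T_0)\le\rho_z\,\frac{1+\epsilon/2}{1+\epsilon}\le\rho_z(1-\epsilon/4).$$

*Discretizing.* The boxes leave capacity at least $\epsilon\delta_{d+1}/4$ unused in each coordinate, and there are at most $T^*=T_0+d/\delta_{d+1}$ of them. Round every entry up to a multiple of $\zeta=\epsilon\delta_{d+1}/(4T^*)$. The result is a template, and $D$ still fits it. The required family consists of all templates with at most $T^*$ boxes whose entries are multiples of $\zeta$. ∎

Let $\mathcal F_1$ consist of the density rule with the best $q$. Let $\mathcal F_2$ consist of the unit rule and the box rules of the templates in Lemma 6. By Lemmas 4–6, their charges are at most $\alpha_d$ and $d+4(1+\epsilon)$, respectively.

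**Theorem 1.** *If $\mathcal F$ has charge at most $\alpha$, then for every $R$ with $|R|\le r$, Algorithms 1–2 return a feasible set $X^*\subseteq\mathcal N\setminus R$ with*
$$\mathbb E[f(X^*)]\ge\frac{1-7\epsilon}{\alpha+1/\beta}\,f(O).$$
*The expectation is only over the offline algorithm, which runs after $R$ is revealed.*

*Proof.* Assume $f(O)>0$, and take the chain given by Lemma 3. Every element of $O$ with positive singleton value is either stored by the current sieve of this chain or was discarded by one of its sieves. The stored part of $O$ is available to the offline algorithm, so its value is at most $\mathbb E[f(X^*)]/\beta$. By (F1) and Lemmas 2–3,
$$f(O)\le\frac{\mathbb E[f(X^*)]}{\beta}+\gamma\alpha\,\frac{1+\epsilon}{1-\epsilon}\,\hat\lambda\le\Big(\frac1\beta+\frac{(1+\epsilon)\,\alpha}{(1-\epsilon)(1-5\epsilon)}\Big)\mathbb E[f(X^*)].$$
The theorem follows because $(1-\epsilon)(1-5\epsilon)/(1+\epsilon)\ge1-7\epsilon$. ∎

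**Theorem 2.** *Let $V_{\mathcal F}$ be the sum of the volume bounds of the rules in $\mathcal F$. At all times, the number of elements held by Algorithm 1 is*
$$O\Big(\Big(\frac{V_{\mathcal F}}{\epsilon^2}+\frac{|\mathcal F|(r+1)}{\epsilon^3}\Big)\log\frac1\epsilon\Big).$$

*Proof.* By Lemma 1(b), a sieve stores $O(V_{\mathcal F}/\epsilon+|\mathcal F|m)$ elements. During a sequence of restarts, a chain holds only elements stored by the sieve that began the sequence. There are $L=O(\epsilon^{-1}\log(1/\epsilon))$ chains, one saved sieve, and the set $W_0$. ∎

The records need not be kept explicitly. For each rule and each element it appended, it suffices to remember the last index that received the element. Any one record can then be rebuilt by replaying the stored elements in order. A success at target $\lambda$ exhibits a set of value at least $\lambda$, so a chain restarts at most $1+\log_K(\sum_ef(\{e\})/\lambda_0)$ times. The running time is therefore polynomial in the input length, $r$, $1/\epsilon$ and the description length of $\mathcal F$.

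Taking $\beta=0.4$, using $\mathcal F_1$ and $\mathcal F_2$, and rescaling $\epsilon$ gives the following.

**Corollary 1.** *For fixed $d$ and $\epsilon$, non-monotone RSK has single-pass polynomial-time algorithms that achieve, against an adaptive adversary,*

*(a) ratio $(1-\epsilon)/(\alpha_d+2.5)$ with $O((k/\epsilon^2+(r+1)/\epsilon^3)\log(1/\epsilon))$ stored elements, where the hidden constant is absolute;*

*(b) ratio $(1-\epsilon)/(d+6.5)$ with $O_{d,\epsilon}(k+r)$ stored elements.*

### Improved Approximation Ratio for the Monotone RSK Problem

For monotone $f$ we can remove the term $1/\beta$. As in (Cui, Han, and Huang 2024), we resume thresholding on the summary once $R$ is known.

To *flush* a sieve, take each of its stored elements $e\notin R$ in turn. Append $e$ to every open record $P_j$ that does not contain it and has $g_j(e)\ge\pi_{P_j}(e)$, ignoring the quota. We replace Line 1 of Algorithm 2 by the following loop, run on every chain.

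> Flush the current sieve. If it has now succeeded, restart, feed the resulting queue to the chain, and repeat. Otherwise stop.

The saved sieve and $\hat\lambda$ are updated as before. The bound on the number of restarts still applies, so the loop terminates.

**Lemma 7.** *Let $f$ be monotone. Suppose a sieve with target $\lambda$ has been flushed and has not succeeded. Then the elements of $O$ that were offered to it have total value at most $\gamma\alpha\lambda$.*

*Proof.* As in Lemma 2, consider one part $D$ with charge $\alpha_D$, and let $U$ index the open records of its rule. Now $|U|\ge(1-\epsilon)m$.

The discarded elements of $D$ satisfy (1). A stored element $e\in D$ either lies in $P_j$ or failed the price test during the flush. In both cases $f(e\mid P_j)\le\lambda\pi_{P_j}(e)$ for every $j\in U$. Hence (2) holds. By monotonicity, its left side is at least $|U|f(D)$. Thus $f(D)\le\alpha_D\lambda/(1-\epsilon)\le\gamma\alpha_D\lambda$. ∎

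**Theorem 3.** *For monotone $f$ and a family of charge at most $\alpha$, the modified algorithm is deterministic and has ratio $(1-7\epsilon)/\alpha$ for every $R$. In particular, ratios $(1-\epsilon)/\alpha_d$ and $(1-\epsilon)/(d+4)$ are attainable with the summary sizes of Corollary 1(a) and 1(b), respectively.*

*Proof.* Flushing appends no element of $R$, so Lemmas 1(c) and 3 remain valid for this $R$. Take the chain given by Lemma 3. Apply Lemma 7 to its final sieve. Apply Lemma 2 to each earlier sieve, in its state before any flush. By (F1), $f(O)\le\gamma\alpha\frac{1+\epsilon}{1-\epsilon}\hat\lambda$. We conclude as in Theorem 1, and rescale $\epsilon$ for the last statement. ∎

### Improved Approximation Ratio with Larger Summaries

Say that $e$ *owns* coordinate $z$ if $x_z(e)>1/2$. An element is *heavy* if it owns a coordinate, and *light* otherwise. In a feasible set, each coordinate has at most one owner.

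We show that the light elements have charge $O(\sqrt d)$. Heavy elements can be charged in groups, once we guess the order of magnitude of the capacity they leave free.

**The load rule.** Heavy elements have price 1. A light element has price
$$\min\Big\{1,\ \sum_z\big(3/\sqrt d+9x_z(P)\big)x_z(e)\Big\}.$$
The whole record is active. Prices that grow with the load go back to (Awerbuch, Azar, and Plotkin 1993).

**Lemma 8.** *The load rule satisfies (R1)–(R3) and has volume at most $(k+1)\sqrt d$. Every feasible set of light elements has charge at most $6\sqrt d+1$ under it.*

*Proof.* Properties (R2) and (R3) are immediate, and (F3) gives the volume bound. For (R1), we use that numbers $\xi_i\in[0,1/2]$ with sum $\ell$ satisfy
$$\sum_{i<j}\xi_i\xi_j=\tfrac12\Big(\ell^2-\sum_i\xi_i^2\Big)\ge\tfrac12\,\ell\,\big(\ell-\tfrac12\big).\tag{3}$$
Let $P$ be open, and suppose a light element $e$ would overflow coordinate $z$. Then $\ell=x_z(P)>1/2$. All elements of $P$ are light and gained at least their untruncated prices. By (3), $1>g(P)\ge\frac92\ell(\ell-\frac12)$, so $\ell<4/5$. Hence $9\ell\,x_z(e)>9\ell(1-\ell)>1$, and $e$ has price 1. This proves (R1).

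An open record has $3w(P)/\sqrt d\le g(P)<1$. A feasible light set therefore has total price at most $3\sqrt d+9w(P)\le6\sqrt d$. ∎

**Lemma 9.** *Let $0\le s\le d$ be an integer. There is a family of $O_d(\log^s2B)$ templates, each with at most $s$ boxes, all single, with the following property. The heavy elements of any feasible set can be partitioned into parts whose charges, under these box rules and the unit rule, sum to at most*
$$(1+\epsilon)\Big(\frac{5d}{s+1}+16\sqrt d+4\Big).$$

*Proof.* Call a heavy element *wide* if it owns at least $(s+1)/5$ coordinates, and assign the wide elements to the unit rule. Let $H$ be the set of the other heavy elements. If $|H|\le1$, assign $H$ to the unit rule too, and we are done. So assume $|H|\ge2$.

*Conflicts.* Each coordinate $z$ puts weights on the pairs in $H$ as follows.

- Suppose $o\in H$ owns $z$, and let $\sigma_z=1-x_z(o)$. Then $\sigma_z\ge1/B$, because $H$ is feasible and contains another element. Each pair $\{o,e\}$ gets weight $4x_z(e)/\sigma_z$.
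- If no element of $H$ owns $z$, each pair $\{e,e'\}$ gets weight $8x_z(e)x_z(e')$.

The *conflict* of a subset of $H$ is the total weight of its pairs over all coordinates. Each coordinate contributes at most 4, so $H$ has conflict at most $4d$.

*Grouping.* Colour $H$ with $\lceil2\sqrt d\rceil$ colours so that the monochromatic pairs have total weight at most $2\sqrt d$. A uniformly random colouring achieves this in expectation, so such a colouring exists.

Scan each colour class. Add the next element to the current group if the group then has conflict at most 1 and owns at most $s$ coordinates. Otherwise start a new group with that element. A group ends in one of three ways.

1. It is the last group of its colour. There are at most $2\sqrt d+1$ such groups.
2. Together with the next element, it has conflict above 1. These enlarged groups are monochromatic, and any two share at most one element. So there are at most $2\sqrt d$ of them.
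3. Together with the next element, it owns at least $s+1$ coordinates. Then it owns more than $4(s+1)/5$ coordinates itself.

*Templates.* A group with one element goes to the unit rule. A larger group $G$ has at most $s$ elements. We give each of them a single box, defined coordinate by coordinate.

If $o\in G$ owns $z$, let $\tau$ be the power of two with $\sigma_z/2<\tau\le\sigma_z$. The entry of $o$ is $1-\tau\ge x_z(o)$. Since the conflict of $G$ is at most 1, the other elements have total cost at most $\sigma_z/4<\tau/2$ in $z$. Round each of their costs up to a multiple of $\tau/(2s)$. Their entries then total at most $\tau$.

If no element of $G$ owns $z$, we claim that $x_z(G)\le7/8$. This is clear if an element of $H\setminus G$ owns $z$. Otherwise, by (3), a load above $7/8$ would cause conflict at least $4\cdot\frac78\cdot\frac38>1$. Round each cost up to a multiple of $1/(8s)$. The entries then total at most 1.

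So $G$ fits a template. This template is specified by at most $s$ values $\tau$, each with at most $\log2B$ possibilities, and by further choices whose number is bounded in terms of $d$. Our family consists of all templates of this form.

*Total charge.* By Lemma 5, every group has charge at most $4(1+\epsilon)$. Wide elements and groups of the third kind have charge at most $5(1+\epsilon)/(s+1)$ per coordinate they own, and together they own at most $d$ coordinates. There are at most $4\sqrt d+1$ other groups. ∎

**Theorem 4.** *For every integer $0\le s\le d$, there are single-pass algorithms that store $O_{d,\epsilon}(k+(r+1)\log^s2B)$ elements and achieve, against an adaptive adversary, the ratios*
$$\frac{1-\epsilon}{\frac{5d}{s+1}+22\sqrt d+7.5}\quad\text{(non-monotone)},\qquad\frac{1-\epsilon}{\frac{5d}{s+1}+22\sqrt d+5}\quad\text{(monotone)}.$$

*Proof.* Let $\mathcal F$ consist of the unit rule, the load rule and the box rules of Lemma 9. By Lemmas 8–9, its charge is at most $(1+\epsilon)(5d/(s+1)+22\sqrt d+5)$. By Lemma 5, each of its box rules has volume at most $s/\epsilon$. Apply Theorems 1–3 and rescale $\epsilon$. ∎

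## Lower Bounds

We consider single-pass algorithms that hold at most $M$ elements at any time and output only elements they hold. A dropped element cannot be recovered. Randomness, computation and all other stored information are unrestricted.

**Theorem 5.** *Fix integers $d$ and $1\le h\le d/2$, put $t=\lfloor d/h\rfloor$, and fix $\eta>0$. For all $r\ge0$ and all sufficiently large $B$, an algorithm with expected ratio at least $1/t+\eta$ needs*
$$M=\Omega_{d,\eta}\big((r+1)\log^{1/d}B\big)\ \text{ if }h=1,\qquad M=\Omega_{d,\eta}\big((r+1)\log^{h-1}B\big)\ \text{ if }h\ge2 .$$
*This holds for $f(S)=|S|$, $k=t$ and an oblivious adversary.*

*Proof.* Fix disjoint blocks $I_1,\dots,I_t$ of $h$ coordinates each. Let $E$ be the largest integer with $2t^{E+1}\le B$, so $E=\Theta_d(\log B)$.

The stream has $t$ phases. An element of phase $i$ is described by exponents $u\in\{0,\dots,E\}^d$ and has costs
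$$c_z=B-(t-1)t^{u_z}\quad(z\in I_i),\qquad c_z=t^{u_z}\quad(z\notin I_i).$$
Its costs on $I_i$ exceed $B/2$, so a feasible set has at most one element from each phase. If $u$ from phase $i$ and $v$ from phase $j\ne i$ fit together, then $t^{v_z}\le(t-1)t^{u_z}$ on $I_i$, and symmetrically on $I_j$. Hence
$$v\le u\text{ on }I_i\qquad\text{and}\qquad u\le v\text{ on }I_j.\tag{4}$$

Each phase has $\Lambda$ *candidate* exponent vectors, which depend only on the choices made in earlier phases. One of them is *chosen*. We construct the candidates so that:

- **(P1)** The chosen candidates together form a feasible set.
- **(P2)** A candidate that fits together with a candidate of a later phase is the chosen one of its own phase.

*Case $h=1$.* Here $t=d$ and $I_i=\{i\}$. Let $\Lambda=\lfloor E^{1/d}\rfloor$ and $p_0=0$. The candidates of phase $i$ are the vectors $(p_1,\dots,p_{i-1},p,\dots,p)$ with $p=p_{i-1}+a\Lambda^{d-i}$ and $a\in\{0,\dots,\Lambda-1\}$. We write $p_i$ for the chosen value of $p$. All exponents are below $\Lambda^d\le E$.

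In coordinate $j$, every chosen candidate has exponent at most $p_j$, and the one from phase $j$ has exactly $p_j$. This gives (P1). If value $p$ from phase $i$ fits with value $p'$ from a later phase, then (4) gives $p_i\le p\le p'<p_i+\Lambda^{d-i}$. Hence $p=p_i$, which is (P2).

*Case $h\ge2$.* Let $N=\lfloor E/h\rfloor$. A *label* is a vector $(a_1,\dots,a_{h-1},(h-1)N-\sum_la_l)$ with each $a_l\in\{0,\dots,N-1\}$. There are $\Lambda=N^{h-1}$ labels. They all have the same sum, so distinct labels are incomparable.

A candidate of phase $i$ has the chosen label of phase $j$ on $I_j$ for each $j<i$, an arbitrary label on $I_i$, and exponent 0 elsewhere. On each block $I_j$, every chosen candidate has exponents at most the chosen label of phase $j$. Outside the blocks, their total cost is $t\le B$. This gives (P1). Property (P2) follows from (4) and the incomparability of labels.

*The hard distribution.* Let $\nu=\lfloor r/t\rfloor+1\ge(r+1)/t$. Phase $i$ presents $\nu$ copies of each candidate. At the end of the phase, we draw one of these $\nu\Lambda$ elements, $o_i$, uniformly at random and declare its candidate chosen. The set $R$ consists of all other copies of the chosen candidates. Thus $|R|=t(\nu-1)\le r$, and $R$ is independent of the algorithm's random bits. By (P1), $f(O)=k=t$.

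By (P2), every element of a feasible output that avoids $R$, except possibly its latest element, is some $o_i$. The algorithm holds $o_i$ at the end of phase $i$ with probability at most $M/(\nu\Lambda)$. Its expected value is therefore at most $1+tM/(\nu\Lambda)$. A ratio of $1/t+\eta$ forces $M\ge\eta\nu\Lambda$, which is the stated bound. ∎

**Corollary 2.** *Let $d\ge2$. The following statements hold for both oblivious and adaptive adversaries.*

*(a) Among single-pass algorithms whose number of stored elements is bounded by a function of $k,r,d$, the supremum of the attainable ratios lies in $[\frac1{d+4},\frac1d]$ for monotone RSK and in $[\frac1{d+6.5},\frac1d]$ for non-monotone RSK.*

*(b) For each integer $0\le s\le\sqrt d$, the supremum among single-pass algorithms that store $O_d((k+r)\log^s2B)$ elements is $\Theta((s+1)/d)$ for both problems, with absolute constants.*

*Proof.* Part (a) combines Corollary 1(b) and Theorem 3 with Theorem 5 for $h=1$, letting $B\to\infty$.

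For (b), Theorem 4 gives ratio $\Omega((s+1)/d)$, since $s+1\le2\sqrt d$. If $s+2\le d/2$, Theorem 5 with $h=s+2$ bounds the ratio by $1/\lfloor d/(s+2)\rfloor\le2(s+2)/d$. Otherwise $2(s+2)/d>1$, and the same bound is trivial. ∎
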